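\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Securing Distributed Gradient Descent\\ without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner runs gradient descent with the help of $m$ workers, who hold $N$ data points in total. In every round an adversary replaces the messages of up to $q\le m/4$ workers. For a strongly convex population risk in dimension $d$ and sub-exponential gradients, Su and Xu proved that a suitable aggregation rule makes the iterates converge geometrically to an error of $O(\sqrt{q/N}+\sqrt{d/N})$.

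We give a short, self-contained proof of their theorem. Our aggregator is a deterministic polynomial-time filter whose only parameter is $q$. We bound its error directly by an empirical first moment, which a scalar Chernoff bound and a union bound suffice to control. The argument also lowers the required sample size from order $q+d^2\log^8(Nd)$ to order $q+d\log(Nd)$, and removes the restriction $m\le e^{\sqrt d}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When training data stay with the workers who own them, the learner sees only the gradients that the workers choose to report. Some reports may be forged, so their average has to be replaced by a robust aggregate. Two things make this difficult:
\begin{itemize}
\item High dimension: simple rules, such as the coordinate-wise and geometric medians, let the effect of the forged reports grow with the dimension.
\item Reuse of data: one sample serves all rounds, so the iterates depend on it. The aggregate must therefore be accurate at all parameter values at once.
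\end{itemize}
Su and Xu \cite[Theorem 1]{SX19} overcame both. With $N$ data points, dimension $d$ and $q$ faulty workers, they showed that there is an aggregator for which gradient descent reaches error $O(\sqrt{q/N}+\sqrt{d/N})$. For $q=O(d)$ this is the minimax rate of the problem without faults.

\paragraph{Contributions:}
We derive this theorem from two elementary lemmas. Average the reports within $k=4q$ fixed groups of workers, and measure a list $u=(u_1,\dots,u_k)$ of vectors in $\R^d$ by
\begin{equation}\label{eq:Phi}
\Phi(u)=\max_{\norm v=1}\frac1k\sum_{j=1}^k|\ip{u_j}{v}|
=\max_{\omega\in\{\pm1\}^k}\Big\|\frac1k\sum_{j=1}^k\omega_ju_j\Big\|.
\end{equation}
Both expressions equal $\max_{\omega,v}\frac1k\sum_j\omega_j\ip{u_j}{v}$. The function $\Phi$ is a norm, and $\Phi(u)\le\max_j\norm{u_j}$.

Lemma~\ref{lem:filter} uses the first expression. It shows that a simple filter has error at most $24\Phi(u)$, where $u_j$ is the sampling error of group $j$. Lemma~\ref{lem:chernoff} uses the second. For fixed signs we have an ordinary average of independent vectors, and there are only $2^k$ choices of signs, so $\Phi(u)$ is at most of order $\sqrt{(k+d)/N}$. This is already the rate in the theorem. A net over the parameter set and the usual contraction of gradient descent complete the proof.

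\subsection{Comparison with Proofs Based on Covariance Bounds}

The proof in \cite{SX19} bounds the sample covariance of the gradients uniformly in the parameter. For this it develops a multiscale deviation inequality for heavy-tailed sums and deduces a matrix concentration inequality. It also invokes a second matrix inequality from \cite{ALPT10} and a uniform bound on the sample mean from \cite{CSX17}. The aggregator, taken from \cite{SCV18}, solves a semidefinite saddle-point problem in each iteration. Its analysis needs the minimax theorem, an induction on weights and a rank-one reduction, plus a further argument to cope with the unknown noise level.

Later work has simplified the aggregation step. In particular, \cite{HLZ20} analyzes an eigenvector filter by a regret bound, and \cite{AGS25} gives a filter that needs no knowledge of the noise level. These guarantees still start from a covariance bound on a large subset, or a reweighting, of the clean points. That bound has to be proved separately, by matrix concentration or by pruning and duality arguments \cite{SCV18,HLZ20,DKP20}.

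Our proof has no such intermediate step. It also needs no invariant comparing the harm done to clean and to corrupted points. We delete half of the points and examine the outcome once, at the end.

\subsubsection{Why first moments?}

In Gaussian linear regression, take $\theta-\theta^*$ to be a unit vector parallel to one of the covariates. The gradient of that data point then has length about $d$. With one point per worker, it contributes $d/\sqrt N$ to the root mean square of the projected gradients. Su and Xu use this example to explain why their uniform covariance bound needs $N\gtrsim d^2$. The same point contributes only $O(d/N)$ to $\Phi$.

\subsection{Further Related Work}

Most of our ingredients have precedents. Chen, Su and Xu \cite{CSX17} grouped the workers and took a geometric median, obtaining error $O(\sqrt{dq/N})$. The decomposition of the noise around $\theta^*$, the net and the final recursion follow \cite{CSX17,SX19}. Medians of projected group means underlie the estimator of Lugosi and Mendelson \cite{LM19}.

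The closest result to Lemma~\ref{lem:filter} is due to Steinhardt, Charikar and Valiant \cite{SCV18}. They identify bounded directional first moments with their notion of resilience. Using minimax duality and Khintchine's inequality, they show that such a set has a large subset of bounded covariance, to which a filter can then be applied.

Filtering along top eigenvectors comes from \cite{DKK16,DKK17}. Scores centered at a median appear, for example, in \cite{DKL23}. Stopping according to the amount removed appears in \cite[Appendix C]{SX19} and \cite{AGS25}. Our additive charging rule is the familiar primal--dual one \cite{BE81}. Taking a Gaussian combination of successive eigenvectors is a rounding device from \cite{KLL12,LLVZ20}; see also \cite{DL22}. We use it only in the analysis, as in the classical proof of the little Grothendieck inequality. Our contribution is to combine these ideas into a filter with a direct first-moment analysis, and to observe that the theorem of Su and Xu needs nothing more.

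Coordinate-wise aggregation is studied in \cite{YCRB18}. Zhu et al.\ \cite{ZWP23} combine grouping with the estimators of \cite{DKP20}, assuming a uniform bound on the population covariance of the gradients. Their error has an extra logarithmic factor, so it does not give the theorem considered here. For recent results on filters under moment assumptions, see \cite{ORT26}.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $[k]=\{1,\dots,k\}$. Every subset of a ball of radius $r$ in $\R^d$ contains a $\delta$-net of itself with at most $(1+2r/\delta)^d$ points: take a maximal $\delta$-separated subset and compare volumes.

\section{System Model}\label{sec:model}

The model is that of \cite{SX19}. The data $X_1,\dots,X_N$ are independent copies of $X$. The loss $f(X,\theta)$ is defined for $\theta\in\Theta\subset\R^d$. The population risk $F(\theta)=\E f(X,\theta)$ has gradient $\nabla F(\theta)=\E\nabla f(X,\theta)$, and the goal is to estimate its minimizer $\theta^*\in\Theta$.

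The data are divided once and for all among $m$ workers, with $n=N/m$ points each. Given $\theta$, an honest worker reports the average of $\nabla f(X_i,\theta)$ over its own points. In each round an adversary selects up to $q$ workers and replaces their reports by arbitrary vectors. The adversary knows all the data and the algorithm, and its selection may vary from round to round. A withheld report is read as the zero vector. The learner knows $q$.

\section{Our Algorithm and Main Results}\label{sec:results}

\begin{assumption}\label{ass:F}
There are $0<M\le L$ such that, for all $\theta,\theta'\in\Theta$,
\[
F(\theta')\ge F(\theta)+\ip{\nabla F(\theta)}{\theta'-\theta}+\frac M2\norm{\theta'-\theta}^2,
\qquad
\norm{\nabla F(\theta)-\nabla F(\theta')}\le L\norm{\theta-\theta'}.
\]
\end{assumption}

Algorithm~\ref{alg:gd}, including its step size, is the descent method of \cite{SX19}. Our aggregator $\mathcal R$ is described in Section~\ref{sec:agg}.

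\begin{algorithm}[htb]
\caption{Gradient descent with aggregator $\mathcal R$}\label{alg:gd}
\begin{algorithmic}[1]
\STATE Choose any $\theta_0\in\Theta$ and set $\eta=M/(2L^2)$.
\FOR{$t=1,2,\dots$}
\STATE Send $\theta_{t-1}$ to the workers, and apply $\mathcal R$ to their $m$ reports to obtain $G(\theta_{t-1})$.
\STATE $\theta_t\gets\theta_{t-1}-\eta\,G(\theta_{t-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{SX19}, the algorithm presupposes that the points sent to the workers lie in $\Theta$, where $f$ is defined. Statements about $\theta_t$ are to be read accordingly. Remark~\ref{rmk:domain} gives two ways to guarantee this.

\subsection{Main Results}

Fix $\kappa\ge1$. Call a random vector $\xi$ \emph{$\kappa$-sub-exponential} if
\[
\E e^{\lambda\ip{\xi}{v}}\le e^{\kappa^2\lambda^2/2}
\qquad\text{whenever }\norm v=1\text{ and }|\lambda|\le1/\kappa.
\]

\begin{assumption}\label{ass:star}
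The vector $\nabla f(X,\theta^*)$ is $\kappa$-sub-exponential.
\end{assumption}

\begin{assumption}\label{ass:lip}
For all $\theta,\theta'\in\Theta$, we have $\norm{\nabla f(X,\theta)-\nabla f(X,\theta')}\le L'\norm{\theta-\theta'}$.
\end{assumption}

\begin{assumption}\label{ass:h}
For every $\theta\in\Theta\setminus\{\theta^*\}$, the vector $h(X,\theta)/\norm{\theta-\theta^*}$ is $\kappa$-sub-exponential, where
\[
h(X,\theta)=\nabla f(X,\theta)-\nabla f(X,\theta^*)-\big(\nabla F(\theta)-\nabla F(\theta^*)\big).
\]
\end{assumption}

These are the assumptions of \cite{SX19}, with $\kappa=\max\{1,\sigma_1,\alpha_1,\sigma_2,\alpha_2\}$ in place of the four sub-exponential parameters, which are absolute constants there. A $\kappa$-sub-exponential vector has mean zero, as one sees by letting $\lambda\to0$. Hence $\nabla F(\theta^*)=0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:F}--\ref{ass:h} hold with $M\ge1$. Let $4q\le m$ and $\Theta\subset\{\theta:\norm{\theta-\theta^*}\le r\}$, and put
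\[
D=d\log\big(3+2r(L+L')\sqrt N\big).
\]
If $N\ge(1200\kappa)^2(q+D)$, then with probability at least $1-2e^{-d}$, whatever the adversary does, all iterates of Algorithm~\ref{alg:gd} satisfy
\[
\norm{\theta_t-\theta^*}\le\Big(1-\frac{M^2}{4L^2}\Big)^t\norm{\theta_0-\theta^*}+600\kappa\sqrt{\frac{q+d}{N}}.
\]
\end{theorem}

\begin{remark}[The theorem of Su and Xu]
Theorem 1 of \cite{SX19} replaces our condition on $N$ by the following hypotheses: $\log(L+L')$ and $\log r$ are $O(\log(Nd))$, $m\le e^{\sqrt d}$, and $N\ge cq$ and $N\ge cd^2\log^8(Nd)$ for a large constant $c$. It asserts that some aggregator achieves
\[
\norm{\theta_t-\theta^*}\lesssim\Big(1-\frac{M^2}{16L^2}\Big)^t\norm{\theta_0-\theta^*}+\sqrt{\frac qN}+\sqrt{\frac dN}
\]
with probability at least $1-3e^{-\sqrt d}$. Those hypotheses give $D=O(d\log(Nd))$, so they imply ours. Our bound and our failure probability are both at least as good. Thus Theorem~\ref{thm:main} contains their theorem. We make no claim about the particular aggregator they use.
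\end{remark}

Theorem~\ref{thm:main} follows from a uniform bound on the error of the aggregate, the counterpart of \cite[Theorem 3]{SX19}.

\begin{theorem}\label{thm:uniform}
Under the hypotheses of Theorem~\ref{thm:main}, the following holds with probability at least $1-2e^{-d}$. For every $\theta\in\Theta$ and every choice of at most $q$ forged reports,
\[
\norm{G(\theta)-\nabla F(\theta)}\le300\kappa\left(\sqrt{\frac{q+D}{N}}\,\norm{\theta-\theta^*}+\sqrt{\frac{q+d}{N}}\right).
\]
\end{theorem}

\subsection{Robust Gradient Aggregator}\label{sec:agg}

Let $k=\max\{4q,1\}\le m$. Fix $k$ disjoint groups of $\lfloor m/k\rfloor$ workers each, and ignore any remaining workers. Let $B_j\subset[N]$ index the data held by group $j$. These blocks are disjoint and have a common size $b$ with $kb\ge N/2$.

The aggregator $\mathcal R$ computes the average $z_j$ of the reports in each group $j$ and passes $z_1,\dots,z_k$ to Algorithm~\ref{alg:filter}. A faulty worker affects at most one group. Hence, for all but at most $q$ indices $j$, the vector $z_j$ equals
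\begin{equation}\label{eq:y}
y_j(\theta)=\frac1b\sum_{i\in B_j}\nabla f(X_i,\theta).
\end{equation}

For nonempty $A\subset[k]$, write $\bar z_A$ for the mean of $(z_j)_{j\in A}$. In each iteration the filter charges the surviving points in proportion to their scores, until one of them has accumulated charge $1$. It then deletes that point.

\begin{algorithm}[htb]
\caption{Filtering by accumulated charges}\label{alg:filter}
\emph{Input}: $q$ and $z_1,\dots,z_k\in\R^d$.\\
\emph{Initialization}: $A\gets[k]$, and $c_j\gets0$ for all $j$.
\begin{algorithmic}[1]
\FOR{$\ell=1,\dots,2q$}
\STATE If the points $z_j$, $j\in A$, all coincide, leave the loop.
\STATE Let $v_\ell$ be a top unit eigenvector of $\sum_{j\in A}(z_j-\bar z_A)(z_j-\bar z_A)^\top$.
\STATE Let $a_\ell$ be the median of \emph{all} $k$ numbers $\ip{z_1}{v_\ell},\dots,\ip{z_k}{v_\ell}$ (the mean of the middle two).
\STATE Put $\tau_j=(\ip{z_j}{v_\ell}-a_\ell)^2$ for $j\in A$, and $\gamma_\ell=\min\{(1-c_j)/\tau_j: j\in A,\ \tau_j>0\}$.
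\STATE Set $c_j\gets c_j+\gamma_\ell\tau_j$ for $j\in A$, and delete from $A$ one index with $c_j=1$.
\ENDFOR
\RETURN $\hat\mu=\bar z_A$.
\end{algorithmic}
\end{algorithm}

If the surviving points do not all coincide, neither do their projections on $v_\ell$. Some $\tau_j$ is then positive, so $\gamma_\ell\ge0$ is well defined. All charges stay in $[0,1]$. The main cost is at most $2q$ eigenvector computations.

\begin{lemma}\label{lem:filter}
Let $y_1,\dots,y_k\in\R^d$, and suppose that $z_j=y_j$ for all but at most $q$ indices $j$. Then for every $\mu\in\R^d$, the output of Algorithm~\ref{alg:filter} satisfies
\[
\norm{\hat\mu-\mu}\le24\,\Phi(y_1-\mu,\dots,y_k-\mu).
\]
\end{lemma}

\section{Main Analysis}\label{sec:analysis}

\subsection{Accuracy of the Filter: Proof of Lemma~\ref{lem:filter}}

\begin{proof}
If $q=0$, then $\hat\mu=y_1$ and the claim is clear. So let $k=4q\ge4$. The algorithm commutes with translations, so we may take $\mu=0$. Put $s=4\Phi(y_1,\dots,y_k)$. Among any $2q$ indices there is a set $T$ of $q$ indices with $z_j=y_j$, and by \eqref{eq:Phi} this set satisfies
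\begin{equation}\label{eq:T}
\frac1q\sum_{j\in T}|\ip{z_j}{v}|\le s\norm v\qquad\text{for all }v\in\R^d.
\end{equation}
We apply this observation three times.

\paragraph{The surviving points.}
Let $A$ be the final set, so that $|A|\ge2q$, and let
\[
\Lambda=\max_{\norm v=1}\sum_{j\in A}\ip{z_j-\bar z_A}{v}^2
=\max_{\norm v=1}\ \min_{a\in\R}\sum_{j\in A}(\ip{z_j}{v}-a)^2 .
\]
Choose $T\subset A$ satisfying \eqref{eq:T}. For every unit vector $v$, the Cauchy--Schwarz inequality gives
\[
|\ip{\hat\mu}{v}|\le\frac1q\sum_{j\in T}|\ip{z_j}{v}|+\frac1q\sum_{j\in T}|\ip{z_j-\hat\mu}{v}|\le s+\sqrt{\Lambda/q}.
\]
It therefore suffices to prove $\sqrt{\Lambda/q}\le5s$. If the loop was left early, then $\Lambda=0$. Assume that all $2q$ iterations took place, and put $\Gamma=\sum_\ell\gamma_\ell$.

The second formula for $\Lambda$ can only increase when $A$ is enlarged. In iteration $\ell$, the vector $v_\ell$ attains the maximum in that formula for the current set. So the scores in that iteration sum to at least $\Lambda$, and the total charge grows by at least $\gamma_\ell\Lambda$. No charge exceeds $1$, whence
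\begin{equation}\label{eq:budget}
\Gamma\Lambda\le4q.
\end{equation}

\paragraph{The points beyond a median.}
At least $2q$ indices satisfy $|\ip{z_j}{v_\ell}|\ge|a_\ell|$. Choosing $T$ among them, we obtain $|a_\ell|\le s$ from \eqref{eq:T}.

\paragraph{The deleted points.}
Let $W=\sum_\ell\sqrt{\gamma_\ell}\,\zeta_\ell v_\ell$, where the $\zeta_\ell$ are independent standard Gaussians and everything else is fixed. Then $\E\norm W\le(\E\norm W^2)^{1/2}=\sqrt\Gamma$. Moreover, $\ip{z_j}{W}$ is a centered Gaussian with variance $\sum_\ell\gamma_\ell\ip{z_j}{v_\ell}^2$. A deleted index $j$ has charge $1$, so the triangle inequality in $\R^{2q}$ and the bound $|a_\ell|\le s$ give
\[
1\le\Big(\sum_\ell\gamma_\ell(\ip{z_j}{v_\ell}-a_\ell)^2\Big)^{1/2}
\le\Big(\sum_\ell\gamma_\ell\ip{z_j}{v_\ell}^2\Big)^{1/2}+s\sqrt\Gamma
=\sqrt{\frac\pi2}\;\E|\ip{z_j}{W}|+s\sqrt\Gamma.
\]
Choose $T$ among the $2q$ deleted indices, average over $j\in T$, and apply \eqref{eq:T} with $v=W$. This yields
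\[
1\le\big(\sqrt{\pi/2}+1\big)s\sqrt\Gamma\le\tfrac52\,s\sqrt\Gamma.
\]
By \eqref{eq:budget}, $\sqrt{\Lambda/q}\le2/\sqrt\Gamma\le5s$, as required.
\end{proof}

\begin{remark}
The filter is needed only for computational efficiency. The median step alone shows that, for every unit $v$, the median $a(v)$ of the numbers $\ip{z_j}{v}$ is within $s$ of $\ip{\mu}{v}$. So any minimizer $x$ of $\max_{\norm v=1}|a(v)-\ip xv|$ has $\norm{x-\mu}\le2s$. This is the Lugosi--Mendelson estimator in the form stated in \cite{LLVZ20}. It can replace Algorithm~\ref{alg:filter} if only the existence of an aggregator is wanted.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:uniform}}

\begin{lemma}\label{lem:chernoff}
Let $\xi_1,\dots,\xi_N$ be independent $\kappa$-sub-exponential vectors in $\R^d$, with block means $u_j=\frac1b\sum_{i\in B_j}\xi_i$. For $0\le\Delta\le1$,
\[
\P\{\Phi(u)>2\kappa\Delta\}\le\exp\big(4q+3d-N\Delta^2/4\big).
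\]
\end{lemma}

\begin{proof}
Let $V$ be a $\frac12$-net of the unit sphere with $|V|\le5^d$. Then $\norm w\le2\max_{v\in V}\ip wv$ for all $w\in\R^d$. If $\Phi(u)>2\kappa\Delta$, then by \eqref{eq:Phi} there are $\omega\in\{\pm1\}^k$ and $v\in V$ with
\[
\sum_{j=1}^k\sum_{i\in B_j}\ip{\xi_i}{\omega_jv}>kb\,\kappa\Delta.
\]
For fixed $(\omega,v)$, the Chernoff bound with $\lambda=\Delta/\kappa$ shows that this has probability at most $e^{-kb\Delta^2/2}\le e^{-N\Delta^2/4}$. The number of pairs is at most $2^{4q+1}5^d\le e^{4q+3d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $u(\theta)=(y_j(\theta)-\nabla F(\theta))_{j\in[k]}$, with $y_j(\theta)$ as in \eqref{eq:y}. Whatever reports are forged, Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:reduce}
\norm{G(\theta)-\nabla F(\theta)}\le24\,\Phi(u(\theta)).
\end{equation}
Set
\[
\Delta_1=4\sqrt{\frac{q+d}N},\qquad\Delta_2=5\sqrt{\frac{q+D}N},\qquad\delta=\frac1{(L+L')\sqrt N}.
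\]
Since $D\ge d$, the condition on $N$ gives $\Delta_1\le\Delta_2\le1$. Since $L\ge1$, we have $\delta\le N^{-1/2}$. Let $\Theta_0\subset\Theta$ be a $\delta$-net of $\Theta$ with $|\Theta_0|\le(1+2r/\delta)^d\le e^D$.

The list $u(\theta^*)$ consists of the block means of $\nabla f(X_i,\theta^*)$. The list $u(\theta')-u(\theta^*)$ consists of the block means of $h(X_i,\theta')$. Assumptions \ref{ass:star} and \ref{ass:h} and Lemma~\ref{lem:chernoff} therefore show that
\[
\Phi(u(\theta^*))\le2\kappa\Delta_1,\qquad
\Phi\big(u(\theta')-u(\theta^*)\big)\le2\kappa\Delta_2\norm{\theta'-\theta^*}\quad\text{for all }\theta'\in\Theta_0,
\]
except with probability at most $e^{-d}+e^{D}e^{-d-D}=2e^{-d}$.

Suppose these bounds hold. Given $\theta\in\Theta$, choose $\theta'\in\Theta_0$ within distance $\delta$. By Assumptions \ref{ass:F} and \ref{ass:lip}, each vector in the list $u(\theta)-u(\theta')$ has length at most $(L+L')\delta=N^{-1/2}$. As $\Phi$ is a norm,
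\[
\Phi(u(\theta))\le2\kappa\Delta_1+2\kappa\Delta_2\big(\norm{\theta-\theta^*}+\delta\big)+N^{-1/2}
\le2\kappa\Delta_2\norm{\theta-\theta^*}+3\kappa\Delta_1.
\]
The last step uses $2\kappa\Delta_2\delta+N^{-1/2}\le3\kappa N^{-1/2}\le\kappa\Delta_1$. Substituting in \eqref{eq:reduce} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Add the strong convexity inequalities for $(\theta,\theta^*)$ and $(\theta^*,\theta)$. Since $\nabla F(\theta^*)=0$, this gives $\ip{\nabla F(\theta)}{\theta-\theta^*}\ge M\norm{\theta-\theta^*}^2$. Also $\norm{\nabla F(\theta)}\le L\norm{\theta-\theta^*}$. As $\eta L^2=M/2$,
\[
\norm{\theta-\eta\nabla F(\theta)-\theta^*}\le\sqrt{1-2\eta M+\eta^2L^2}\,\norm{\theta-\theta^*}
\le\big(1-\tfrac34\eta M\big)\norm{\theta-\theta^*}.
\]
Let $R=600\kappa\sqrt{(q+d)/N}$. On the event of Theorem~\ref{thm:uniform}, the condition on $N$ and $M\ge1$ give
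\[
\norm{G(\theta)-\nabla F(\theta)}\le\frac M4\norm{\theta-\theta^*}+\frac M2R\qquad\text{for all }\theta\in\Theta.
\]
Put $\beta=\eta M/2=M^2/(4L^2)$. The last two displays, at $\theta=\theta_{t-1}$, imply
\begin{equation}\label{eq:rec}
\norm{\theta_t-\theta^*}\le(1-\beta)\norm{\theta_{t-1}-\theta^*}+\beta R.
\end{equation}
By induction, $\norm{\theta_t-\theta^*}\le(1-\beta)^t\norm{\theta_0-\theta^*}+R$.
\end{proof}

\begin{remark}\label{rmk:domain}
By \eqref{eq:rec}, the iterates stay in $\Theta$ if it contains the ball of radius $\max\{\norm{\theta_0-\theta^*},R\}$ about $\theta^*$. Alternatively, if $\Theta$ is closed and convex, one may project each iterate onto $\Theta$. This does not increase the distance to $\theta^*$, so \eqref{eq:rec} and the theorem remain valid.
\end{remark}

\section{Application to Linear Regression}

We return to the example from the introduction. Let $X=(w,Y)$ and $Y=\ip w{\theta^*}+\zeta$, where $w\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$ are independent. Let $f(X,\theta)=\frac12(\ip w\theta-Y)^2$.

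\begin{corollary}
Let $4q\le m$ and $\Theta\subset\{\theta:\norm{\theta-\theta^*}\le r\}$ with $\log r=O(\log(2Nd))$. If $N\ge c\,(q+d\log(2Nd))$ for a large enough constant $c$, then with probability at least $1-3e^{-d}$ all iterates satisfy
\[
\norm{\theta_t-\theta^*}\le(3/4)^t\norm{\theta_0-\theta^*}+O\big(\sqrt{(q+d)/N}\big).
\]
\end{corollary}

\begin{proof}
Here $M=L=1$, $\nabla f(X,\theta^*)=-\zeta w$ and $h(X,\theta)=(ww^\top-I_d)(\theta-\theta^*)$. Each projection in Assumptions \ref{ass:star} and \ref{ass:h} is a centered product of two jointly Gaussian standard variables. It thus has the law of $p(Z_1^2-1)-(1-p)(Z_2^2-1)$, with $p\in[0,1]$ and independent standard Gaussians $Z_1,Z_2$. Since $\E e^{\lambda(Z_1^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$, we may take $\kappa=4$.

Assumption~\ref{ass:lip} was used only at the sample points, where it holds if $\max_i\norm{w_i}^2\le L'$. Take $L'=6d+4\log N$. Since $\E e^{\norm w^2/4}=2^{d/2}$, this fails with probability at most $N2^{d/2}e^{-L'/4}\le e^{-d}$. Now $D=O(d\log(2Nd))$, and the proof of Theorem~\ref{thm:main} applies.
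\end{proof}

\section{Summary and Future Directions}

Once the workers are merged into $4q$ groups, the error $\sqrt{q/N}+\sqrt{d/N}$ comes from one union bound, over $2^{4q}$ sign patterns and $5^d$ directions. A filter that deletes half of the groups attains this error. Two questions are left open by our argument.
\begin{itemize}
\item The logarithm in the sample size comes only from the net over $\Theta$. We do not know whether $N\gtrsim q+d$ suffices under the same assumptions.
\item Lemma~\ref{lem:filter} is deterministic, and the sub-exponential assumptions enter the tail estimates only through Lemma~\ref{lem:chernoff}. It is natural to ask which weaker tails still give a uniform bound on $\Phi$ of the same order.
\end{itemize}

\end{document}
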